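# A Marshall Inequality for Maximum Likelihood Density Estimation under Myerson Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grenander's estimator of a monotone density can be obtained either from a concave envelope or by maximum likelihood. We ask whether the two constructions remain interchangeable for private values that satisfy Myerson regularity. They have the same Chernoff limit in smooth models with compact support, but they are not interchangeable. The envelope estimator is inconsistent at the equal-revenue distribution, and one outlying bid can destroy it. The maximum likelihood estimator satisfies a Marshall inequality: for every data set, its Kolmogorov distance from the empirical distribution is at most 12 times that of any regular distribution. It is therefore root-$n$ consistent uniformly over the regular class and robust to corrupted bids. Its density attains the local minimax error up to absolute constants, without knowledge of the smoothness, the tail, or the amount of corruption. We also obtain a finite-sample test of regularity with power at the root-$n$ distance.

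**Keywords:** Myerson regularity, Nonparametric maximum likelihood, Marshall's inequality, Robustness, Local minimax optimality.

## 1 Introduction

The design of an auction depends on the distribution of private values, and much of auction theory assumes that this distribution is regular in the sense of Myerson (1981). Regularity of a distribution function $F$ amounts to convexity of $\Lambda=1/(1-F)$. Xie (2023) used this fact to estimate the value density from second-price bids without a bandwidth. That estimator differentiates the greatest convex minorant of an empirical version of $\Lambda$. For a fixed smooth distribution with compact support, it converges at the cube-root rate to a multiple of Chernoff's distribution.

The construction imitates Grenander (1956), whose estimator has two further properties. It maximizes the likelihood, and it obeys the inequality of Marshall (1970): its distribution function is no farther than the empirical one from any concave distribution function. Under Myerson regularity, the envelope and the likelihood lead to different estimators. Does either of them keep Marshall's inequality?

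We show that the maximum likelihood estimator (MLE) does, up to a constant, and that the envelope estimator does not. If $F_n$ is the empirical distribution function of any $n$ distinct numbers and $\hat F_n$ is the MLE, then

$$
\|\hat F_n-F_n\|_\infty\le 12\inf_{F\text{ regular}}\|F-F_n\|_\infty .
$$

There is no condition on the support, the tail, the smoothness, or the way the data were generated. The proof rests on a comparison principle, which says that the Lagrange multipliers of the likelihood problem form the smallest element of an explicit family of sequences.

We then bound the error of the estimated density in finite samples and prove a matching lower bound at each regular distribution and each interior continuity point of its density. The bounds allow an unknown fraction of the bids to be replaced by an adversary, and they contain no logarithmic factors. The comparison principle also yields a test of regularity.

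The closest work in the auction literature, besides Xie (2023), is Pinkse and Schurter (2019). They study maximum likelihood in first-price auctions under monotonicity of the inverse bid function. That constraint says that the negative of a bid has a regular distribution, so their likelihood problem mirrors ours. They give a pool-adjacent-violators algorithm and a Chernoff limit, and find the MLE asymptotically equivalent to a convex minorant estimator. Our Proposition 1 and Theorem 3 are counterparts of their results, included for completeness. Our contribution is the finite-sample theory, which separates the two constructions. The harm that rare high values do to empirical pricing is known from Dhangwatnotai, Roughgarden and Yan (2015). Guo, Huang and Zhang (2019) and Guo, Jordan and Zampetakis (2021) guard against it by shading the empirical distribution according to a confidence level or a known corruption level. We use a similar shading, but only inside a proof.

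In the literature on shape restrictions, regular distributions are said to have an increasing odds rate. Lando, Arab and Oliveira (2022) give a strongly consistent estimator of $F$ and consistent tests for this class. Marshall inequalities are known for the least squares estimator of a convex density (Dümbgen, Rufibach and Wellner, 2007) and for the log-concave MLE relative to a subclass of log-concave densities (Kim, Guntuboyina and Samworth, 2018). Over the whole log-concave class, the deterministic inequality fails for every constant (Dümbgen and Rufibach, 2009). Our density bounds follow the approach to adaptation that Birgé (1989) and Cator (2011) took for monotone functions. To our knowledge, no finite-sample guarantee was previously available for the MLE under Myerson regularity.

## 2 The model and the estimator

Bidders in second-price auctions report their values, which are independent draws from $F$. We make one assumption.

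**Assumption 1 (Myerson regularity).** *The distribution function $F$ is continuous, and $\Lambda=1/(1-F):\mathbb R\to[1,\infty]$ is convex.*

Let $\mathcal R$ be the class of such distributions. Write $S=1-F$, and let $\lambda$ be the right derivative of $\Lambda$, with $\lambda=\infty$ where $\Lambda=\infty$. Call $v$ *interior* if $0<F(v)<1$. At such a point, the density and the virtual value are

$$
f(v)=\lambda(v)S(v)^2>0,\qquad \varphi(v)=v-\frac{S(v)}{f(v)}=v-\frac{\Lambda(v)}{\lambda(v)} .
$$

For smooth densities, Assumption 1 says exactly that $\varphi$ is nondecreasing; see Ewerhart (2013). The *equal-revenue distribution* $F(x)=1-1/x$, $x\ge1$, belongs to $\mathcal R$ and has $\varphi\equiv0$.

We assume that the $n\ge2$ observations are distinct and list them from the top, $x_1>\dots>x_n$. A sample is *$\eta$-contaminated* if an adversary, after seeing the draws, has replaced at most $\eta n$ of them. Shill bids and recording errors are examples.

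The likelihood $\prod_i f(x_i)$ is unbounded on $\mathcal R$, because $\lambda(x_1)$ can be arbitrarily large. We use the convention of Marshall and Proschan (1965) for increasing hazards: maximize subject to $\lambda\le K$, and let $K\to\infty$. The limit is the MLE $\hat F_n=1-\hat S_n$.

**Proposition 1.** *For $1\le j<k\le n$, the equation*

$$
\frac{j+1}{x_j-c}+\sum_{j<i<k}\frac{2}{x_i-c}=\frac{k-1}{x_k-c}\tag{1}
$$

*has a unique solution $c_{jk}<x_k$. Put*

$$
\hat c_m=\min_{j<m}\max_{k\ge m}c_{jk}=\max_{k\ge m}\min_{j<m}c_{jk},\qquad 2\le m\le n, \tag{2}
$$

*and define $s_n=1$ and $s_{m-1}=s_m(x_m-\hat c_m)/(x_{m-1}-\hat c_m)$. The MLE is supported on $[x_n,x_1]$ and has an atom of mass $s_1$ at $x_1$. On $[x_m,x_{m-1})$, its survival function, density and virtual value are*

$$
\hat S_n(x)=s_m\frac{x_m-\hat c_m}{x-\hat c_m},\qquad \hat f_n(x)=\frac{\hat S_n(x)}{x-\hat c_m},\qquad \hat\varphi_n(x)=\hat c_m .
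$$

We set $\hat f_n=0$ outside $[x_n,x_1)$. The atom has mass at most $1/n$ by Lemma A.1.

Our analysis uses a second description of the MLE. Let $g:\mathbb R\to[0,\infty)$ be nonincreasing with $1/g$ convex. With the convention $0/0=0$, define

$$
\xi_m[g]=\sum_{i<m}\Big(1-\frac{2g(x_i)}{g(x_m)}\Big),\qquad 1\le m\le n .
$$

If $g$ is the true survival function, the ratios in this sum are uniform order statistics, so $\xi_m[g]$ has mean zero. Call $g$ *conservative* if $\xi_m[g]\ge0$ for every $m$. For the MLE, put

$$
\xi_m=\xi_m[\hat S_n(\cdot-)]=\sum_{i<m}\Big(1-\frac{2s_i}{s_m}\Big).
$$

Up to positive factors, these are the Lagrange multipliers of the constraints $\hat c_m\ge\hat c_{m+1}$.

**Lemma 1 (Comparison principle).** *For every conservative $g$ and every $m$, we have $0\le\xi_m\le\xi_m[g]$.*

Thus the MLE is the least conservative of all conservative fits, at all thresholds simultaneously. This property plays the role that minimality of the concave majorant plays for Grenander's estimator.

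## 3 Finite-sample and asymptotic properties

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.1 Marshall's inequality

**Theorem 1 (Marshall inequality).** *For any distinct $x_1,\dots,x_n$ and any $F\in\mathcal R$,*

$$
\|\hat F_n-F_n\|_\infty\le12\,\|F_n-F\|_\infty,\qquad\text{and hence}\qquad\|\hat F_n-F\|_\infty\le13\,\|F_n-F\|_\infty .
$$

*In particular, for an $\eta$-contaminated sample from any $F\in\mathcal R$ and any $t>0$,*

$$
\mathbb P\big(\|\hat F_n-F\|_\infty>13(\eta+t)\big)\le2e^{-2nt^2}.
$$

The envelope estimator satisfies no such inequality. Let $\tilde\Lambda_n$ be the greatest convex minorant of $\Lambda_n=(1-F_n+1/n)^{-1}$ over the sample range $[x_n,x_1]$, and let $\tilde\lambda_n$ be its left derivative. The Grenander-type estimator is $\tilde f_n=\tilde\lambda_n(1-F_n)^2$.

**Proposition 2.** *(i) For a sample from the equal-revenue distribution and any $v>1$,*

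$$
\tilde\Lambda_n(v)\overset{d}{\to}1+W(v-1),\qquad \frac{\tilde f_n(v)}{f(v)}\overset{d}{\to}W,
$$

*where $\mathbb P(W>t)=(1-t)e^{-t}$ for $0\le t\le1$. The same limits hold if the $n$th sample is drawn from this distribution conditioned on $[1,n^2]$.*

*(ii) For any data and any $v\in(x_n,x_2)$, $\tilde f_n(v)\to0$ as $x_1\to\infty$ with the other observations fixed.*

The limiting density ratio has mean $1/e$. The conditioned distributions are regular, smooth and compactly supported, so $\tilde f_n$ is not uniformly consistent even among such distributions. This does not contradict the limit theorems of Xie (2023), which concern a fixed compactly supported $F$. The proofs there take the minorant over a fixed interior interval. Doing so avoids our examples, but the interval must then be chosen with knowledge of the support.

The comparison principle also gives a Lagrange multiplier test of Assumption 1. Let $T_n=\max_m\xi_m$. Let $t_{n,\alpha}$ be its $(1-\alpha)$-quantile under the equal-revenue distribution, which can be simulated. Calibration at such a boundary distribution follows the tests of Tenga and Santner (1984) for increasing hazards.

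**Corollary 1.** *For uncontaminated data, the test that rejects when $T_n>t_{n,\alpha}$ has level at most $\alpha$ on $\mathcal R$ for every $n$. It has power at least $1-\alpha$ against every continuous $F$ such that*

$$
\inf_{G\in\mathcal R}\|F-G\|_\infty>13\sqrt{\log(2/\alpha)/(2n)}.
$$

### 3.2 Consistency and asymptotic distribution

The difficulty of estimating $f(v)$ depends on how much probability lies on each side of $v$ before $\lambda$ changes appreciably. For $V\sim F$, define

$$
p_+=\mathbb P\big(V>v,\ \lambda(V)\le e^{\varepsilon}\lambda(v)\big),\qquad p_-=\mathbb P\big(V<v,\ \lambda(V)\ge e^{-\varepsilon}\lambda(v)\big),
$$

and let $p(v,\varepsilon)=\min(p_+,p_-)$. This is nondecreasing in $\varepsilon$, and it is positive if $f$ is continuous at the interior point $v$.

**Theorem 2 (Pointwise error).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $F\in\mathcal R$, let $v$ be interior, let $0<\varepsilon\le\varepsilon_0$, and put $p=p(v,\varepsilon)$. If the sample is $\eta$-contaminated with $\eta\le\varepsilon p$, then with probability at least $1-C\exp(-n\varepsilon^2p/3)$,*

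$$
\Big|\frac{\hat f_n(v)}{f(v)}-1\Big|\le C\varepsilon\qquad\text{and}\qquad|\hat\varphi_n(v)-\varphi(v)|\le C\varepsilon\,(v-\varphi(v)).
$$

Suppose that $|\lambda(x)-\lambda(v)|=O(|x-v|^\beta)$ as $x\to v$. For $\beta\le1$, this is the same as a Hölder condition on $f$ at $v$. Then $p(v,\varepsilon)$ is at least of order $\varepsilon^{1/\beta}$, so as $n\to\infty$ and $\eta\to0$,

$$
\hat f_n(v)-f(v)=O_p\big(n^{-\beta/(2\beta+1)}+\eta^{\beta/(\beta+1)}\big).
$$

Since $\lambda$ is monotone, the case $\beta=1$ applies at almost every interior $v$, for every regular distribution. Where $\varphi$ is locally constant, as in Proposition 2(i), the rate is $n^{-1/2}+\eta$. The MLE uses neither $\beta$ nor $\eta$. Without a shape restriction, adapting to both is impossible (Liu and Gao, 2019).

Integrating Theorem 2 gives a bound in total variation.

**Corollary 2.** *Let $\eta=0$ and $F\in\mathcal R$. Partition the interior points into intervals $I_1,\dots,I_L$, and let $o_l$ be the oscillation of $\log\lambda$ on $I_l$. Then*

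$$
\mathbb E\,\mathrm{TV}(\hat F_n,F)\le C\Big(\sum_{l=1}^L\mathbb P(V\in I_l)\min(o_l,1)+\sqrt{L/n}\Big).
$$

These guarantees cost nothing to first order at smooth points. The following limit is the one that Xie (2023) obtained for the Grenander-type estimator.

**Theorem 3 (Asymptotic distribution).** *Let $\eta=0$ and $F\in\mathcal R$. Suppose that $f$ is differentiable at the interior point $v$ and that $\varphi'(v)>0$. Then*

$$
n^{1/3}\big(\hat f_n(v)-f(v)\big)\overset{d}{\to}\Big(\frac{8f(v)^3}{S(v)}+4f(v)f'(v)\Big)^{1/3}Z,
$$

*where $Z=\operatorname{argmax}_t\{\mathbf B(t)-t^2\}$ and $\mathbf B$ is a two-sided Brownian motion.*

### 3.3 Minimax optimality

We prove a lower bound separately at each distribution, using a single regular alternative.

**Theorem 4 (Local lower bound).** *Let $F\in\mathcal R$, let $v$ be interior, let $0<\varepsilon\le1$, and suppose that $p=p(v,\varepsilon)>0$. There is $F^\dagger\in\mathcal R$ such that every estimator $\check f$ based on $n$ uncontaminated observations satisfies*

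$$
\max_{G\in\{F,F^\dagger\}}\mathbb P_G\Big(\Big|\frac{\check f}{f_G(v)}-1\Big|\ge\frac\varepsilon5\Big)\ge\frac14\exp(-Cn\varepsilon^2p),
$$

*where $f_G$ is the density of $G$. If $\eta\ge C\varepsilon p$, there is an $\eta$-contamination under which the left side is at least $1/4$.*

To compare Theorems 2 and 4 at a continuity point of $f$, let

$$
\varepsilon_n=\inf\Big\{\varepsilon>0:\ p(v,\varepsilon)\ge\max\Big(\frac1{n\varepsilon^2},\frac\eta\varepsilon\Big)\Big\}.
$$

When $\varepsilon_n$ is small, the MLE has relative error of order at most $\varepsilon_n$ under $F$. No estimator can have error of smaller order under both $F$ and $F^\dagger$. The constants in this comparison do not depend on $F$, $v$, $n$ or $\eta$.

## 4 Conclusion

Under Myerson regularity, the MLE inherits the stability of Grenander's estimator and the convex minorant does not. The MLE is within a constant factor of the best regular fit to any data set, and its density is locally minimax up to constants, with or without contamination. We have not determined the best constant in Theorem 1.

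## Appendix A. Technical proofs

We write $N(x)=\#\{i:x_i>x\}$, $u(x)=nS(x)$ and $u_i=u(x_i)$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form given by Massart (1990): for an independent sample from $F$, $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$.

**Proof of Proposition 1.** Let $F\in\mathcal R$ have $\lambda\le K$ and positive likelihood. Extend the chord of $\Lambda$ over $[x_m,x_{m-1}]$ to a line, and let $c_m<x_m$ be its zero. The chord has slope $\Lambda(x_m)/(x_m-c_m)\ge\lambda(x_m)$, and

$$
S(x_{m-1})/S(x_m)=(x_m-c_m)/(x_{m-1}-c_m).
$$

The chords form a convex function exactly when $c_2\ge\dots\ge c_n$. With $\ell_m(c)=(m-1)\log(x_m-c)-m\log(x_{m-1}-c)$, we obtain

$$
\prod_{i=1}^nf(x_i)\le KS(x_1)^2\prod_{m=2}^n\frac{S(x_m)}{x_m-c_m}=KS(x_n)^{n+1}\exp\Big(\sum_{m=2}^n\ell_m(c_m)\Big).
$$

Equality holds exactly when $\Lambda$ is linear between observations and $\lambda(x_1)=K$. Each $\ell_m$ tends to $-\infty$ at both ends of $(-\infty,x_m)$, so the sum has a maximizer $\hat c_2\ge\dots\ge\hat c_n$. For all large $K$, the likelihood is therefore maximized by taking $S(x_n)=1$, these chords, and slope $K$ to the right of $x_1$. Letting $K\to\infty$ gives the stated form. It remains to identify $\hat c$.

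The function $D_{jk}(c)=\sum_{m=j+1}^k\ell_m'(c)$ is the left side of (1) minus the right side. On $(-\infty,x_k)$, the product $(x_k-c)D_{jk}(c)$ decreases strictly from $k-j$ to $-(k-1)$. Hence $c_{jk}$ is unique. If we set $D_{jk}(c)=-\infty$ for $c\ge x_k$, then $D_{jk}(c)$ always has the sign of $c_{jk}-c$. Since $D_{jk}=D_{jl}+D_{lk}$ for $j<l<k$, the root $c_{jk}$ lies between $c_{jl}$ and $c_{lk}$.

Call $1$, $n$, and each $m$ with $\hat c_m>\hat c_{m+1}$ a *knot*. If $j<k$ are consecutive knots, then $\hat c$ takes a single value $c$ on the block $(j,k]$. We may slightly raise an initial part of the block or lower a final part. This gives

$$
D_{jm}(c)\le0\le D_{mk}(c)\quad(j<m<k),\qquad D_{jk}(c)=0. \tag{A.1}
$$

Any index interval $(j,k']$ splits into whole blocks and an initial part of a block, each with root at most $c$. Hence $c_{jk'}\le c$. In the same way, $c_{j'k}\ge c$ for all $j'<k$. For $m\in(j,k]$, the min–max in (2) is thus at most $c$, and the max–min is at least $c$. A max–min never exceeds the corresponding min–max, so both equal $c$. ∎

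**Proof of Lemma 1.** Let $j<k$ be consecutive knots with block value $c$. The product $s_i(x_i-c)$ is constant for $j\le i\le k$. Hence, for $j<m\le k$,

$$
s_m\xi_m-s_j\xi_j=(m-1)s_m-(j+1)s_j-2\sum_{j<i<m}s_i=-s_m(x_m-c)D_{jm}(c).
$$

Since $\xi_1=0$, (A.1) shows that $\xi_m\ge0$ for every $m$, with equality at the knots.

Now let $g$ be conservative, and put

$$
g_i=g(x_i),\qquad\rho_m=\sum_{i<m}\frac{s_i}{s_m},\qquad\sigma_m=\sum_{i<m}\frac{g_i}{g_m}.
$$

We must show that $\sigma_m\le\rho_m$. Suppose instead that $\sigma-\rho$ attains a positive maximum at $m$. At a knot $k$ we have $\rho_k=(k-1)/2\ge\sigma_k$, so $m$ is not a knot. Also $\sigma_m>0$, so $g_{m-1}>0$.

Let $d=x_{m-1}-x_m$, $d'=x_m-x_{m+1}$ and $\hat h=1/(x_m-\hat c_m)$. Let $h$ be $g_m$ times a subgradient of $1/g$ at $x_m$. Since $\hat c_m=\hat c_{m+1}$ and $1/g$ is convex,

$$
\frac{s_m}{s_{m-1}}=1+\hat hd,\qquad\frac{s_m}{s_{m+1}}=1-\hat hd',\qquad\frac{g_m}{g_{m-1}}\ge1+hd,\qquad\frac{g_m}{g_{m+1}}\ge1-hd'.
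$$

It follows that

$$
\begin{aligned}
\rho_{m-1}&=\rho_m(1+\hat hd)-1,&\qquad\rho_{m+1}&=(\rho_m+1)(1-\hat hd'),\\
\sigma_{m-1}&\ge\sigma_m(1+hd)-1,&\qquad\sigma_{m+1}&\ge(\sigma_m+1)(1-hd').
\end{aligned}
$$

Comparing the maximum at $m$ with the values at $m-1$ and $m+1$ gives, respectively,

$$
h\sigma_m\le\hat h\rho_m,\qquad h(\sigma_m+1)\ge\hat h(\rho_m+1).
$$

Subtracting the first inequality from the second yields $h\ge\hat h>0$. The first then gives $\sigma_m\le\rho_m$, a contradiction. ∎

**Lemma A.1.** *For $1\le m\le n$,*

$$
ns_m\le2m-1,\qquad ns_m\le m-1+2\max(\xi_m,1),
$$

$$
ns_m\ge m-2T_n,\qquad ns_m\ge m-4m\sum_{k>m}\frac{\xi_k}{k(k-1)} .
$$

*Consequently, $n\|\hat F_n-F_n\|_\infty\le2\max(T_n,1)$.*

*Proof.* Let $A_m=\sum_{i\le m}s_i$ and $B_m=A_m/(m(m+1))$. The definition of $\xi_m$ gives

$$
2A_m=(m+1-\xi_m)s_m,\qquad 2A_{m-1}=(m-1-\xi_m)s_m,
$$

and therefore, for $m\ge2$,

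$$
B_m-B_{m-1}=\frac{\xi_ms_m}{(m-1)m(m+1)}\ge0. \tag{A.2}
$$

Since $s_n=1$ and $\xi_n=0$, we have $B_n=1/(2n)$. Hence $nA_m\le m(m+1)/2$.

The first upper bound is trivial if $2m-1>n$. Otherwise it follows from $ms_m\le A_{2m-1}\le m(2m-1)/n$. Put $\xi=\max(\xi_m,1)$. If $m\le2\xi$, the first upper bound implies the second. If $m>2\xi$, then

$$
ns_m\le\frac{m(m+1)}{m+1-\xi}=m+\frac{m\xi}{m+1-\xi}\le m+\frac{2\xi^2}{\xi+1}\le m+2\xi-1 .
$$

For the lower bounds, use $s_m\ge2A_m/(m+1)=2mB_m$. Summing (A.2) over indices $k>m$ and using $ns_k\le2(k+1)$ gives the second lower bound. For the first, we may assume $m>T=T_n$. Then

$$
\frac{A_m}{A_n}=\prod_{k>m}\frac{k-1-\xi_k}{k+1-\xi_k}\ge\prod_{k>m}\frac{k-1-T}{k+1-T}\ge\frac{(m-T)(m+1-T)}{n(n+1)} .
$$

Since $A_n=(n+1)/2$, we get $ns_m\ge(m-T)\big(1-T/(m+1)\big)\ge m-2T$.

Finally, on $[x_m,x_{m-1})$ we have $N=m-1$ and $s_{m-1}\le\hat S_n\le s_m$. Outside $[x_n,x_1)$, the functions $\hat F_n$ and $F_n$ agree. ∎

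**Lemma A.2.** *Let $F\in\mathcal R$, $\Delta\ge0$ and $0\le\delta<1/3$. If $|N-u|\le\Delta+\delta u$ on $\mathbb R$, then $\xi_m\le6(\Delta+\delta u_m)$ for every $m$.*

*Proof.* Set

$$
a=\frac{1+3\delta}{1-3\delta},\qquad b=\frac{3\Delta}{1-3\delta},\qquad g=(u-b)_+^a,\qquad E_m=\Delta+\delta u_m .
$$

The function $1/g=\big(\Lambda/(n-b\Lambda)_+\big)^a$ is a nondecreasing convex function of $\Lambda$, so it is convex. By Lemma 1, it suffices to show that $0\le\xi_m[g]\le6E_m$ for every $m$. Note that $|m-1-u_m|\le E_m$.

If $u_m\le b$, then $u_m\le3E_m$ and $\xi_m[g]=m-1\in[0,4E_m]$.

If $u_m>b$, let $Y$ have distribution function $\big((y-b)/(u_m-b)\big)^a$ on $(b,u_m)$. For $i<m$ we have $1-g(x_i)/g(x_m)=\mathbb P(u_i<Y)$, and for $i\ge m$ this probability is zero. Hence

$$
\xi_m[g]=2\,\mathbb E\,\#\{i:u_i<Y\}-(m-1).
$$

Each $y\in(b,u_m)$ equals $u(x)$ for a unique $x$, and then $\#\{i:u_i<y\}=N(x)$ is within $E_m$ of $y$. So $\xi_m[g]$ is within $3E_m$ of

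$$
2\,\mathbb EY-u_m=\frac{2b+(a-1)u_m}{a+1}=3E_m. \qquad ∎
$$

**Proof of Theorem 1.** Apply Lemma A.2 with $\delta=0$ and $\Delta=n\|F_n-F\|_\infty$. Since $F$ is continuous, $\Delta\ge1/2$, so $\max(T_n,1)\le6\Delta$. Lemma A.1 gives the first inequality, and the triangle inequality gives the second. Contamination changes $F_n$ by at most $\eta$, so the probability bound follows from the DKW inequality. ∎

**Proof of Proposition 2.** Part (ii) follows from $0\le\tilde\lambda_n(v)\le n/(x_1-v)$.

For part (i), represent the sample as $x_m=\Gamma_{n+1}/\Gamma_m$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. Let $W=\inf_m\Gamma_m/(m+1)$. The ballot theorem (Takács, 1967) gives $\mathbb P(\Gamma_m>tm\text{ for all }m)=1-t$ for $0\le t\le1$. Restarting the process at time $t$ gives

$$
\mathbb P\big(\Gamma_m>t(m+1)\text{ for all }m\big)=e^{-t}(1-t).
$$

So $W$ has the stated law. Almost surely $0<W<1$, and the infimum is attained at a finite index $m_*$.

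We now argue pathwise. On $[x_n,x_{m_*})$, the minorant lies below the chord from $(x_n,1)$ to $(x_{m_*},n/(m_*+1))$. The slope of this chord tends to $W$, so $\limsup_n\tilde\Lambda_n(x)\le1+W(x-1)$ for $x>1$.

On $[x_{m+1},x_m)$, we have $\Lambda_n=n/(m+1)\ge Wn/\Gamma_m$. Hence $\Lambda_n(x)\ge W(n/\Gamma_{n+1})x$ throughout $[x_n,x_1]$. Also $\Lambda_n(x)\to x$ uniformly on bounded subsets of $[1,\infty)$. For any $0<w<W$ and $\varepsilon>0$, these two facts show that the line $1-\varepsilon+w(x-1)$ eventually lies below $\Lambda_n$ on $[x_n,x_1]$.

Therefore $\tilde\Lambda_n(x)\to1+W(x-1)$ for all $x>1$, and convexity gives $\tilde\lambda_n(v)\to W$. Since $f(v)=S(v)^2$, both limits follow. Conditioning on $[1,n^2]$ changes the law of the sample by at most $1/n$ in total variation and multiplies $f(v)$ by $1+o(1)$. ∎

**Proof of Corollary 1.** If $F\in\mathcal R$, then $y_i=\Lambda(x_i)$ is an ordered equal-revenue sample. Let $\hat S_n^y$ be its MLE, with multipliers $\xi_m^y$. The function $g(x)=\hat S_n^y(\Lambda(x)-)$ has a convex reciprocal, and $\xi_m[g]=\xi_m^y\ge0$. Lemma 1 gives $T_n\le\max_m\xi_m^y$, which proves the claim about the level.

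Let $\tau=\sqrt{\log(2/\alpha)/(2n)}$, and note that $6n\tau\ge1$. Lemma A.2 and the DKW inequality give $t_{n,\alpha}\le6n\tau$. Now let $F$ be any continuous distribution function. If the test does not reject and $\|F_n-F\|_\infty\le\tau$, then Lemma A.1 gives $\|\hat F_n-F\|_\infty\le13\tau$.

The maximizers subject to $\lambda\le K$ belong to $\mathcal R$. For large $K$, they differ from $\hat F_n$ only by spreading its atom to the right of $x_1$, and this mass concentrates at $x_1$ as $K\to\infty$. Continuity of $F$ then gives $\inf_{G\in\mathcal R}\|G-F\|_\infty\le13\tau$. Under the stated alternative, the test must therefore reject whenever $\|F_n-F\|_\infty\le\tau$. This event has probability at least $1-\alpha$. ∎

**Lemma A.3.** *Let $M(t)$ count how many of $n$ independent uniform variables lie in $[0,t]$. For $0<\varepsilon\le1$ and $r>0$, with probability at least $1-4e^{-\varepsilon^2r/3}$,*

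$$
|M(t)-nt|\le\varepsilon(nt+r)\quad\text{for all }t\in[0,1].
$$

*Proof.* If $r\ge n$, use the DKW inequality. Otherwise put $t_0=r/n$. The process $M(t)/t$ is a reverse martingale, so Doob's inequality and the binomial Chernoff bounds give

$$
\mathbb P\Big(\sup_{t\ge t_0}\Big|\frac{M(t)}{nt}-1\Big|>\varepsilon\Big)\le2e^{-\varepsilon^2r/3}.
$$

Given any value $M(t_0)\le2r$, the DKW inequality shows that $\sup_{t\le t_0}|M(t)-M(t_0)t/t_0|\le\varepsilon r$ except with probability $2e^{-\varepsilon^2r}$. The two events together imply the claim. ∎

**Lemma A.4.** *Let $F\in\mathcal R$, let $j<k$, and let $v\in[x_k,x_j]$ be interior. Suppose that $0<\gamma\le1/48$ and*

$$
\Big|\frac{u_i}{u_k}-\frac ik\Big|\le\gamma\,\frac{k-j}k\qquad(j\le i<k).
$$

*Then, with $1/0=\infty$ and $1/\infty=0$,*

$$
(1-24\gamma)\frac{\Lambda(v)}{\lambda(x_j)}\le v-c_{jk}\le(1+24\gamma)\frac{\Lambda(v)}{\lambda(x_k)} .
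$$

*Proof.* Let $d=k-j$, $w_j=j+1$, and $w_i=2$ for $j<i<k$. Summing over $j\le i<k$, we have

$$
\sum w_i\le2k,\qquad\sum w_i\frac ik=k-1,\qquad\sum w_i\frac ik\Big(1-\frac ik\Big)=\frac{k^3-j^3-d}{3k^2}\ge\frac d3 .
$$

For $\theta\in[1/2,2]$, the function $\psi_\theta(t)=\theta t/(1-t+\theta t)$ is 2-Lipschitz on $[0,1]$. The difference $\psi_\theta(t)-t$ has the sign of $\theta-1$ and absolute value at least $|\theta-1|t(1-t)/2$. Replacing $i/k$ by $u_i/u_k$ changes $\sum w_i\psi_\theta(i/k)$ by at most $4\gamma d$. With $\theta_\pm=1\pm24\gamma$, it follows that

$$
\sum w_i\psi_{\theta_-}(u_i/u_k)\le k-1\le\sum w_i\psi_{\theta_+}(u_i/u_k). \tag{A.3}
$$

By (1), the increasing function $\Psi(z)=\sum w_iz/(z+x_i-x_k)$ equals $k-1$ at $z=x_k-c_{jk}$. By convexity, for $x\in[x_k,x_j]$,

$$
\frac{\Lambda(x)-\Lambda(x_k)}{\lambda(x_j)}\le x-x_k\le\frac{\Lambda(x)-\Lambda(x_k)}{\lambda(x_k)} . \tag{A.4}
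$$

We use each side of (A.4) only when its denominator is finite and positive, since otherwise the corresponding claim is trivial. Taking $x=x_i$ and using (A.3) gives

$$
\Psi\Big(\frac{\theta_-\Lambda(x_k)}{\lambda(x_j)}\Big)\le k-1\le\Psi\Big(\frac{\theta_+\Lambda(x_k)}{\lambda(x_k)}\Big).
$$

So $x_k-c_{jk}$ lies between these two arguments of $\Psi$. Add (A.4) at $x=v$ and use $\Lambda(x_k)\le\Lambda(v)$. ∎

**Proof of Theorem 2.** Put $r=np$, so that $r\le u(v)\le n-r$. We may assume $\varepsilon^2r\ge1$, since otherwise the claim is vacuous for large $C$. We take $\varepsilon_0$ as small as the argument requires.

Let $V_i$ be the uncontaminated draws. Apply Lemma A.3 with parameters $(\varepsilon,r)$ to the two uniform samples $\pm(S(V_i)-S(v))$ modulo 1. Apply it also with parameters $(2^{-l}\varepsilon,8^lr)$, $l=0,1,\dots$, to the sample $S(V_i)$. Contamination changes the count in any interval by at most $\eta n\le\varepsilon r$. Hence, with probability at least $1-Ce^{-\varepsilon^2r/3}$, we have for all $x$ and $l$

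$$
|N(x)-N(v)-u(x)+u(v)|\le\varepsilon\big(|u(x)-u(v)|+2r\big), \tag{A.5}
$$

$$
|N(x)-u(x)|\le\varepsilon\big(2^{-l}u(x)+2\cdot4^lr\big). \tag{A.6}
$$

We work on this event. Taking $l=0$ shows that $|u_k-k|\le C\varepsilon k$ whenever $k\ge r/2$.

*The virtual value.* Choose $v_-<v<v_+$ with $u(v_\pm)=u(v)\mp3r/4$. By the definition of $p$, we have $\lambda(v_+)\le e^\varepsilon\lambda(v)$ and $\lambda(v_-)\ge e^{-\varepsilon}\lambda(v)$. By (A.5), each of $(v_-,v]$ and $(v,v_+]$ contains at least $d_0=\lceil r/2\rceil$ observations. Put $m=N(v)+1$, $j_0=m-d_0$ and $k_0=m-1+d_0$. Then

$$
x_m\le v<x_{m-1},\qquad\lambda(x_{j_0})\le e^\varepsilon\lambda(v),\qquad\lambda(x_{k_0})\ge e^{-\varepsilon}\lambda(v).
$$

Consider any $j<m\le k$ with $d=k-j\ge r/2$. For $j\le i\le k$, (A.5) gives $|(u_i-u(v))-(i-m)|\le C\varepsilon d$. Hence $|(u_k-u_i)-(k-i)|\le C\varepsilon d$. Together with $|u_k-k|\le C\varepsilon k$, this gives $|u_i/u_k-i/k|\le C\varepsilon d/k$. Thus Lemma A.4 applies to every such pair with $\gamma=C\varepsilon$. By (2),

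$$
(1-C\varepsilon)\frac{\Lambda(v)}{\lambda(x_{j_0})}\le\min_{k\ge m}(v-c_{j_0k})\le v-\hat c_m\le\max_{j<m}(v-c_{jk_0})\le(1+C\varepsilon)\frac{\Lambda(v)}{\lambda(x_{k_0})} .
$$

Since $v-\varphi(v)=\Lambda(v)/\lambda(v)$, this proves the bound for $\hat\varphi_n(v)$.

*The survival function.* For $k\ge m>r/2$, choose $l$ with $8^l\le2k/r<8^{l+1}$. Lemma A.2 and (A.6) give

$$
\xi_k\le6\varepsilon\big(2^{-l}u_k+2\cdot4^lr\big)\le C\varepsilon r^{1/3}k^{2/3}.
$$

Lemma A.1 then yields $ns_m\le(1+C\varepsilon)m$ and $ns_{m-1}\ge(1-C\varepsilon)(m-1)$. We also have $s_{m-1}\le\hat S_n(v)\le s_m$, and (A.6) shows that both $m$ and $m-1$ are within $C\varepsilon u(v)$ of $u(v)$. Hence $|\hat S_n(v)/S(v)-1|\le C\varepsilon$. The density bound follows from $\hat f_n(v)=\hat S_n(v)/(v-\hat\varphi_n(v))$. ∎

**Proof of Corollary 2.** For $v\in I_l$, let $\pi(v)$ be the smaller of the probabilities of the two parts into which $v$ divides $I_l$. Then $p(v,\varepsilon)\ge\pi(v)$ for $\varepsilon\ge o_l$. The variable $(1-\hat f_n(v)/f(v))_+$ is at most 1, so integrating the tail bound of Theorem 2 gives

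$$
\mathbb E\big(1-\hat f_n(v)/f(v)\big)_+\le C\big(\min(o_l,1)+(n\pi(v))^{-1/2}\big).
$$

We have $\mathrm{TV}(\hat F_n,F)=\int(1-\hat f_n/f)_+\,dF$ and $\int_{I_l}\pi^{-1/2}dF=\sqrt{8\,\mathbb P(V\in I_l)}$. Sum over $l$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** We use the standard switching argument. Write $f$, $S$ and $\varphi'$ for the values at $v$, and put $\mu=S/f$. Fix $z$ and let $c=\varphi(v)+zn^{-1/3}$. Put $Q_1=0$ and $Q_k=D_{1k}(c)$ for $k\ge2$, and let $\hat k$ be the smallest maximizer of $Q_k$. By (2), for $x\in[x_n,x_1)$,

$$
\hat\varphi_n(x)>c\iff x_{\hat k}\le x. \tag{A.7}
$$

We first show that $\hat t_n=n^{1/3}(x_{\hat k}-v)$ is tight. Fix $H,L>0$, and let $\varepsilon=Hn^{-1/3}$ and $v_\pm=v\pm Ln^{-1/3}$. The function $\log\lambda$ has derivative $\varphi'/\mu$ at $v$, so $n\varepsilon^2p(v_\pm,\varepsilon)\to H^3S/\varphi'$. By Theorem 2, $|\hat\varphi_n(v_\pm)-\varphi(v_\pm)|\le C\mu Hn^{-1/3}$ except on an event whose limiting probability is small for large $H$, whatever the value of $L$. For $L$ large, these bounds imply $\hat\varphi_n(v_-)<c<\hat\varphi_n(v_+)$. Tightness follows from (A.7).

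Let $k(t)=\#\{i:x_i\ge v+tn^{-1/3}\}$ and $\Pi_k=k(x_k-c)$. The largest spacing near $v$ is $O_p(\log n/n)$. Hence, uniformly for bounded $t$,

$$
\Pi_{k(t)}=k(t)\,(v+tn^{-1/3}-c)+O_p(\log n).
$$

The function $(x-c)S(x)$ has derivative $f(x)(c-\varphi(x))$ almost everywhere. The Brownian limit of the local empirical process therefore gives, uniformly on compact sets,

$$
n^{-1/3}\big(\Pi_{k(t)}-\Pi_{k(0)}\big)\overset{d}{\to}\mu\sqrt f\,\mathbf B(t)+f\,\big(zt-\varphi't^2/2\big).
$$

Now

$$
Q_k-Q_{k-1}=\frac{\Pi_k-\Pi_{k-1}}{(x_k-c)(x_{k-1}-c)} .
$$

On the local window, the denominators are monotone in $k$ and converge uniformly to $\mu^2$. Summation by parts shows that $\mu^2n^{-1/3}(Q_{k(t)}-Q_{k(0)})$ has the same limit. This process is maximized at the tight sequence $\hat t_n$, and its limit is continuous with a unique maximizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) and Brownian scaling give

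$$
\hat t_n\overset{d}{\to}\frac z{\varphi'}+\Big(\frac{2\mu}{\sqrt f\,\varphi'}\Big)^{2/3}Z .
$$

Since $Z$ is symmetric and has no atoms, (A.7) yields $n^{1/3}(\hat\varphi_n(v)-\varphi(v))\overset{d}{\to}(4\mu^2\varphi'/f)^{1/3}Z$. By Theorem 1, $\hat S_n(v)-S=O_p(n^{-1/2})$. The delta method then gives the limit $(4f^3\varphi'/S)^{1/3}Z$ for the density. Substituting $\varphi'=2+Sf'(v)/f^2$ completes the proof. ∎

**Proof of Theorem 4.** We construct a nondecreasing, right-continuous function $\lambda^\dagger$ that equals $\lambda$ outside a set $J$, where

$$
\mathbb P(V\in J)\le4p,\qquad|\log(\lambda^\dagger/\lambda)|\le2\varepsilon\ \text{ on }J .
$$

Then $\Lambda^\dagger(x)=1+\int_{-\infty}^x\lambda^\dagger$ defines a distribution $F^\dagger\in\mathcal R$ with the same support as $F$. Let $f^\dagger$ be its density.

If $p_+\le4p_-$, replace $\lambda$ by $\max(\lambda,e^\varepsilon\lambda(v))$ on $[v,\infty)$. Then $f^\dagger(v)=e^\varepsilon f(v)$.

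Otherwise $p=p_-\le S(v)/4$. Choose $v'>v$ with $\mathbb P(v<V<v')\le p$ and $\lambda(v')\le e^\varepsilon\lambda(v)$. Replace $\lambda$ by $\min(\lambda,e^{-\varepsilon}\lambda(v))$ on $(-\infty,v')$. Then

$$
\Lambda(v)-\Lambda^\dagger(v)\le\varepsilon\Big(\frac1{S(v)}-\frac1{S(v)+p}\Big)\le\frac\varepsilon5\Lambda(v),
$$

so $f^\dagger(v)/f(v)\le e^{-\varepsilon}(1-\varepsilon/5)^{-2}\le e^{-\varepsilon/2}$.

In both cases $|\log(f^\dagger(v)/f(v))|\ge\varepsilon/2$. No number is then within relative error $\varepsilon/5$ of both densities at $v$.

Since $f^\dagger/f=(\lambda^\dagger/\lambda)(\Lambda/\Lambda^\dagger)^2$, at every interior $x$ we have

$$
\Big|\frac{f^\dagger(x)}{f(x)}-1\Big|\le C\varepsilon\Big(\mathbf 1_J(x)+S(x)\int_{J\cap(-\infty,x]}\lambda(y)\,dy\Big).
$$

The expression in parentheses is at most 2. By Fubini's theorem, its integral against $F$ is $\tfrac32\mathbb P(V\in J)$. Therefore

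$$
\mathrm{TV}(F^\dagger,F)\le C\varepsilon p,\qquad\mathrm{KL}(F^\dagger\|F)\le\int(f^\dagger/f-1)^2\,dF\le C\varepsilon^2p .
$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test based on $n$ observations sum to at least $\tfrac12\exp(-n\,\mathrm{KL}(F^\dagger\|F))$. This proves the first claim.

For the second claim, couple samples from $F$ and $F^\dagger$ so that each pair of draws differs with probability $\mathrm{TV}(F^\dagger,F)$. If $\eta\ge2\,\mathrm{TV}(F^\dagger,F)$, Markov's inequality shows that, with probability at least $1/2$, at most $\eta n$ pairs differ. On that event, let the adversary turn the first sample into the second. The estimator then takes the same value under both distributions, so its two error probabilities sum to at least $1/2$. ∎
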